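# The Price of Poissonization: Matching Upper and Lower Bounds for Markov Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poissonization replaces the $k$-th iterate of a Markov algorithm by its iterate at a Poisson time of mean $k$. Dupuis et al. (2025) bound the generalization error of this proxy, and show that it agrees with the algorithm once the algorithm has converged. We determine how far this guarantee can be improved. Let $\mathcal K$ be the KL divergence between the first $k$ steps of the algorithm and a stationary prior chain whose kernel is the square of a reversible kernel, as holds for all diffusive priors. We prove that the worst-case total variation error of Poissonization has exact order $\min\{1,(\mathcal K+\sqrt{\mathcal K})/k\}$, with no assumption on mixing, smoothness or dimension. For SGLD with weight decay and bounded gradients, started from its Gaussian prior, the bound is $\varepsilon+\sqrt{\varepsilon/k}$, where $\varepsilon\le1$ bounds the one-step KL divergence. A linear loss with suitable weight decay attains it. We then construct a Gaussian-noise algorithm, with a non-gradient drift in exponentially large dimension, whose error stays of order $\varepsilon$ for exponentially many steps. On this example, Poissonization understates the generalization error by an amount of order $\varepsilon$ times the PAC-Bayesian bound, which matches our upper bound.

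**Keywords:** Depoissonization, Markov Algorithms, Lower Bounds, Generalization.

## 1. Introduction

Consider a loss $\ell(w,z)$, a data distribution $\mu_z$ and a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. The generalization error of a parameter $w$ is $G_S(w):=\mathbb E_{z\sim\mu_z}\ell(w,z)-\frac1n\sum_i\ell(w,z_i)$. Given $S$, the iterates $(X_k)_{k\ge0}$ of many learning algorithms form a time-homogeneous Markov chain. One example is stochastic gradient Langevin dynamics (SGLD) with a constant step size.

Dupuis et al. (2025) study such algorithms through the Poissonized process $Y_t:=X_{N_t}$, where $(N_t)$ is an independent Poisson process of rate one. Their entropy flow formula, combined with a modified log-Sobolev inequality (LSI), yields time-uniform bounds on $\mathbb E[G_S(Y_t)|S]$. The algorithm, however, outputs $X_k$. We ask how large the distance between the laws $\mu_k$ of $X_k$ and $\rho_k$ of $Y_k$ can be.

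**Depoissonization through convergence.** Theorem 3 of Dupuis et al. (2025) bounds this distance by a multiple of $C_Se^{-(1-a_S)k}$ when the chain converges at rate $C_Sa_S^k$. This is informative only after mixing, which can take exponentially long on non-convex problems. Analytic depoissonization (Jacquet and Szpankowski, 1998) instead requires estimates at complex times. For finite reversible chains, Hermon and Peres (2017) compare the distances to equilibrium of $\rho_k$ and $(\mu_k+\mu_{k+1})/2$, up to a time shift.

**Operator estimates.** For a chain reversible with respect to $\pi$, the spectral theorem gives an error of order $\|\mathrm d\mu_0/\mathrm d\pi\|_{L^2(\pi)}/k$ after averaging two consecutive steps. This idea extends to $L^p$ spaces and to operators satisfying a sector condition (Stein, 1961; Blunck, 2001; Paulauskas, 2004). SGLD is generally not reversible, and its invariant law is not explicit.

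**Uncertainty relations.** Poissonization is accurate when the state carries little information about the elapsed time. In continuous time, the Fisher information about $t$ is at most the entropy production divided by $2t^2$ (Nishiyama and Hasegawa, 2025). The discrete-time uncertainty relation of Liu et al. (2020) involves the inverse of the smallest holding probability, which is zero for SGLD. These works are the closest to our upper bound, and we borrow their idea of spreading a time shift over the whole trajectory. Since $N_k-k$ has order $\sqrt k$, even a discrete version of the Fisher information bound would directly give only the square root of our leading term.

**Contributions.**

1. For priors that are squares of reversible kernels, we prove $\mathrm{TV}(\mu_k,\rho_k)\lesssim(\mathcal K_k+\sqrt{\mathcal K_k})/k$, where $\mathcal K_k$ is the KL divergence of the trajectory from the prior chain (Section 3). The algorithm itself need not be reversible or convergent.
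2. We deduce a dimension-free bound, first order in the step size, for SGLD with weight decay and bounded gradients, started from its prior. We also bound the change in generalization error for subgaussian losses (Section 4).
3. We show that the first bound, truncated at one, is optimal for every $k$ and every KL budget (Section 5.1).
4. We construct a non-gradient algorithm on which both bounds of Section 4 are attained at exponentially large times, although the prior satisfies a modified LSI (Section 5.2). We also show that the assumptions on the prior cannot be dropped (Section 5.3).

## 2. Technical Background

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. State spaces are standard Borel. For a signed measure $\nu$, let $\|\nu\|:=\sup_{|f|\le1}|\nu(f)|$, so that $\|\mu-\rho\|=2\,\mathrm{TV}(\mu,\rho)$. Markov kernels do not increase this norm.

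**Posterior and prior dynamics.** Fix $S$ and write $Q:=P_S$ for the kernel of the algorithm. Thus $\mu_j=\mu_0Q^j$ and $\rho_k=\mathbb E\mu_{N_k}$. Given a prior kernel $P$ with invariant probability $\pi$, set
$$D_j:=\mathrm{KL}(\mu_j\|\pi),\qquad \varepsilon_j:=\mathbb E_{x\sim\mu_j}\mathrm{KL}(\delta_xQ\|\delta_xP),\qquad \mathcal K_k:=D_0+\sum_{j<k}\varepsilon_j .$$
By the chain rule, $\mathcal K_k$ is the KL divergence of $(X_0,\dots,X_k)$ from the stationary prior chain. In particular, $D_k\le\mathcal K_k$. This quantity also appears after Corollary 11 of Dupuis et al. (2025).

**Definition 1 (Square prior).** *The kernel $P$ is a square prior if $P=H^2$ for a Markov kernel $H$ that is reversible with respect to $\pi$.*

Every diffusive prior of Dupuis et al. (2025, Definition 8) is a square prior: run the diffusion for half the time.

**Parity.** Let $\hat k$ be the element of $\{k,k+1\}$ with the same parity as $N_k$, and put $\bar\mu_k:=\mathbb E\mu_{\hat k}$. This is a mixture of $\mu_k$ and $\mu_{k+1}$ with weights $\frac12(1\pm e^{-2k})$.

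**Standard inequalities.** The Hellinger distance, defined by $\mathrm{Hel}^2(\alpha,\beta):=\int(\sqrt{\mathrm d\alpha}-\sqrt{\mathrm d\beta})^2$, satisfies
$$\int\frac{(\mathrm d\alpha-\mathrm d\beta)^2}{\mathrm d\alpha+\mathrm d\beta}\le2\,\mathrm{Hel}^2(\alpha,\beta)\le2\,\mathrm{KL}(\alpha\|\beta).\tag{1}$$
For $k\ge1$, we have $\mathbb E(N_k-k)^2=k$, $\mathbb E|N_k-k|^3\le3k^{3/2}$ and $\mathbb P(N_k<k/2)\le e^{-k/8}$.

## 3. Depoissonization without Mixing

### 3.1. The general bound

**Theorem 2 (Error of Poissonization).** *If $P$ is reversible with respect to $\pi$, then for every $Q$, $\mu_0$ and $k\ge1$,*
$$\|\bar\mu_k-\rho_k\|\le C\,\frac{\mathcal K_k+\sqrt{\mathcal K_k}}{k}.$$
*If $P$ is a square prior, the same bound holds for $\|\mu_k-\rho_k\|$.*

Here the prior may depend on $S$. For a reversible algorithm we can take $P=Q$, so that $\mathcal K_k=D_0$. The prefactor $\|\mathrm d\mu_0/\mathrm d\pi\|_2\ge e^{D_0/2}$ of the spectral bound then becomes $D_0+\sqrt{D_0}$. For example, simple random walk on any connected simple graph with $M\ge2$ vertices satisfies $\|\bar\mu_k-\rho_k\|\le C(\log M)/k$ from every starting point.

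### 3.2. From irreversibility to regularity in time

The proof compares a backward step of the algorithm with a forward step. Define
$$\mathsf B_j:=\mathrm{Law}(X_{j+1},X_j),\qquad \mathsf F_j:=\mathrm{Law}(X_{j+1},X_{j+2}),\qquad \tau_j:=\frac{\mathrm d(\mathsf B_j-\mathsf F_j)}{\mathrm d(\mathsf B_j+\mathsf F_j)}\in[-1,1],$$
and the *irreversibility*
$$\Sigma_k:=\sum_{j=0}^{k-2}\int\tau_j^2\,\mathrm d(\mathsf B_j+\mathsf F_j).$$

**Proposition 3 (Prior-free bound).** *Every time-homogeneous Markov chain satisfies $\|\bar\mu_k-\rho_k\|\le C(\Sigma_k+\sqrt{\Sigma_k})/k$ for $k\ge2$.*

**Proof** (Sketch, see Section A.1.) We use the exact identity
$$\mathsf B_j=(1+\tau_j)^2\,\mathsf F_j+\tau_j^2\,\mathsf B_j.\tag{2}$$
It expresses a shift by two steps through martingale increments, plus a remainder. The remainder is itself a two-step difference, so it telescopes over the Poisson window. Applying this argument twice gives a second-order expansion of $j\mapsto\mu_j$, whose linear term nearly cancels in expectation. ■

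Two further estimates, proved in Section A.2, complete the proof of Theorem 2.

**Lemma 4.** *If $P$ is reversible with respect to $\pi$, then $\Sigma_k\le8\mathcal K_k$.*

**Lemma 5.** *If $P$ is a square prior, then $\|\mu_k-\mu_{k-1}\|\le(16\mathcal K_k+3\sqrt{2\mathcal K_k})/k$ for $k\ge1$.*

## 4. Noisy Algorithms and SGLD

For $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$, let $\mathcal A(\gamma,\varepsilon)$ be the class of algorithms, in any dimension, of the form
$$X_{j+1}=(1-\gamma)X_j+b_S(X_j,U_j)+\sigma\xi_j,\qquad \|b_S\|^2\le2\varepsilon\sigma^2,\qquad X_0\sim\pi.$$
The $U_j$ are i.i.d., the $\xi_j$ are standard Gaussian, and all these variables, $X_0$ and $S$ are independent. The prior $P$ is the kernel with $b_S=0$, and $\pi$ is its Gaussian invariant law. This is a square prior, and it satisfies a modified LSI with constant $\gamma$ (Dupuis et al., 2025, Corollary 10). Put $\kappa:=\varepsilon/\gamma$.

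SGLD with step size $\eta$, weight decay $\lambda$ and gradients bounded by $L$ corresponds to $\gamma=\lambda\eta$ and $\varepsilon=\eta^2L^2/(2\sigma^2)$. Call the loss $s^2$-subgaussian if $\ell(w,z)$ is $s^2$-subgaussian under $\mu_z$ for every $w$. For such losses, Theorems 2 and 12 of Dupuis et al. (2025) give a Poissonized generalization bound of order $s\sqrt{(\kappa+1)/n}$ at fixed confidence, in line with Mou et al. (2018).

**Corollary 6.** *Let $\psi_k:=\varepsilon+\sqrt{\varepsilon/k}$. Every algorithm in $\mathcal A(\gamma,\varepsilon)$ satisfies $\|\mu_k-\rho_k\|\le C\psi_k$ for all $S$ and $k\ge1$. If the loss is $s^2$-subgaussian, then with probability at least $1-\zeta$ over $S$, simultaneously for all $k\ge1$,*
$$\big|\mathbb E[G_S(X_k)-G_S(Y_k)\,|\,S]\big|\le Cs\,\psi_k\sqrt{\frac{\kappa+\log(2/(\varepsilon\zeta))}{n}}.$$

The proof is in Section B. For SGLD at inverse temperature $\beta$, we have $\sigma^2=2\eta/\beta$. At time $t=k\eta$, the first bound becomes
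$$\|\mu_k-\rho_k\|\le C\eta\big(\beta L^2+L\sqrt{\beta/t}\big).$$
It does not grow with time, and it does not involve the weight decay, the dimension or the smoothness of the loss.

## 5. Lower Bounds

### 5.1. Optimality of the rate

**Theorem 7 (Matching lower bound).** *For every $k\ge1$ and $\varepsilon\in(0,1]$, SGLD on a one-dimensional linear loss gives an algorithm in $\mathcal A(1/(2k),\varepsilon)$ with*
$$\mathcal K_k=k\varepsilon\qquad\text{and}\qquad\|\mu_k-\rho_k\|\ge c\big(\varepsilon+\sqrt{\varepsilon/k}\big).$$
*Consequently, for every $\mathcal K>0$, the supremum of $\|\mu_k-\rho_k\|$ over all algorithms and square priors with $\mathcal K_k\le\mathcal K$ has order $\min\{1,(\mathcal K+\sqrt{\mathcal K})/k\}$.*

**Proof** (Sketch, see Section C.1.) The iterates are Gaussian with a moving mean. The Poisson clock shifts the mean by order $\sqrt{\varepsilon/k}$ standard deviations, and increases the variance by a fraction of order $\varepsilon$. ■

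### 5.2. An error that persists for exponentially many steps

In Theorem 7 of Dupuis et al. (2025), a modified LSI discounts the past at rate $\gamma$. One might hope to discount $\mathcal K_k$ in the same way, and obtain an error of order $(\kappa+\sqrt\kappa)/k$. The next example rules this out.

**Theorem 8 (Persistent error).** *There are absolute constants $c,C>0$ with the following property. For all $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$, there are a data distribution and an algorithm in $\mathcal A(\gamma,\varepsilon)$ such that, for all $n\ge1$ and every integer $k$ with*
$$C\max\{\varepsilon^{-2},\gamma^{-1}\}\le k\le e^{c\kappa},$$

1. *$\|\mu_k-\rho_k\|\ge c\varepsilon$ for every $S$;*
2. *there is a $1$-subgaussian loss, depending on $k$, for which, with probability at least $1/2$ over $S$,*
$$\mathbb E[G_S(X_k)-G_S(Y_k)\,|\,S]\ge c\,\varepsilon\sqrt{\kappa/n}.$$

**Proof** (Sketch, see Section C.2.) The algorithm contains a clock. Two coordinates rotate around a circle, and a register stores the total angle travelled. The state then reveals the iteration number with variance $O(k/\varepsilon)$. Poissonization adds variance $k$, which a bounded test function detects with advantage of order $\varepsilon$. A third block of coordinates correlates with the sample. ■

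In this range, $\psi_k\le2\varepsilon$ and $\log(1/\varepsilon)\lesssim\kappa$. Both bounds of Corollary 6 are therefore attained at fixed confidence. Taking $\varepsilon=\sqrt\gamma\to0$ shows that no bound of the form $\mathrm{poly}(\kappa,1/\gamma)\,k^{-\alpha}$, with $\alpha>0$, holds on the class. The example has dimension exponential in $\kappa$, and its drift is discontinuous and is not a gradient of the loss.

### 5.3. The assumptions on the prior

The deterministic flip on two states, with $Q=P$ and a Dirac start, has $\mathcal K_k=\log2$ and $\|\mu_k-\rho_k\|\to1$. Hence reversibility alone does not allow replacing $\bar\mu_k$ by $\mu_k$. Without reversibility, both statements of Theorem 2 fail, even when $\mu_0=\pi$.

**Proposition 9.** *There are finite irreducible kernels $P,Q$, depending on $k$, such that with $\mu_0=\pi$, as $k\to\infty$,*
$$\sup_x\mathrm{KL}(\delta_xQ\|\delta_xP)\to0,\qquad \mathrm{TV}(\mu_k,\rho_k)\to1,\qquad \mathrm{TV}(\bar\mu_k,\rho_k)\to1.$$

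**Proof** On the cycle $\{0,\dots,2k\}$, both chains advance deterministically from every nonzero state. At $0$, they advance with probability $k^{-2}$ under $P$ and $k^{-1/4}$ under $Q$, and otherwise stay. The local KL divergence is at most $2k^{-1/4}\log k$, and $\pi(0)=1/(1+2/k)$.

With probability tending to one, $X_0=0$ and the algorithm leaves $0$ before time $k^{1/3}$. Then $|X_j-j|\le k^{1/3}$ for all $j\le2k$. The set $\{i:|i-k|\le2k^{1/3}\}$ thus has mass tending to one under $\mu_k$ and $\mu_{k+1}$. Its mass under $\rho_k$ tends to zero, by the central limit theorem for $N_k$. ■

## 6. Conclusion and Future Work

For square priors, the KL divergence of the trajectory determines the worst-case error of Poissonization up to constants. Convergence of the algorithm is not needed for the error to be small, and a modified LSI for the prior does not make it vanish in polynomial time.

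**Future directions.** We do not know whether SGLD itself can sustain an error of order $\varepsilon$ for $k\gg1/\gamma$. Theorem 2 is also uninformative for SGD without added noise under a Gaussian prior, since $\mathcal K_k$ is then infinite.

## Appendix A. Omitted proofs of Section 3

### A.1. Proof of Proposition 3

We use forward and backward martingales, in the spirit of Lyons and Zheng (1988). We also need a classical form of Fefferman's inequality (Garsia, 1973), whose proof we recall.

**Lemma 10.** *Let $(M_i)_{i\le T}$ be a martingale with $|M_i|\le1$ and increments $\Delta_i$. For any adapted sequence $(\phi_i)$,*
$$\mathbb E\sum_i|\phi_i\Delta_i|\le\sqrt8\;\mathbb E\Big(\sum_i\phi_i^2\Big)^{1/2}.$$

**Proof** Let $\Gamma_i:=(\sum_{l\le i}\phi_l^2)^{1/2}$. With $0/0=0$, we have $\sum_i\phi_i^2/\Gamma_i\le2\Gamma_T$. Moreover,
$$\mathbb E\sum_i\Gamma_i\Delta_i^2=\sum_l\mathbb E\Big[(\Gamma_l-\Gamma_{l-1})\,\mathbb E\big[(M_T-M_{l-1})^2\,|\,\mathcal F_l\big]\Big]\le4\,\mathbb E\Gamma_T.$$
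The Cauchy–Schwarz inequality concludes. ■

Write $\Sigma:=\Sigma_k$ and $A:=Q^2-I$.

**Lemma 11.** *Let $r\ge0$, $m\ge1$ and $T:=r+m+1\le k$. For every $v\in L^2(\mu_r)$, there is a signed measure $\nu$ such that*
$$\|\nu\|\le\|v\|_2\sqrt{\Sigma/m},\qquad \big\|\big((v\mu_r)Q^{m-1}-\nu\big)A\big\|\le C\|v\|_2\,\frac{1+\sqrt\Sigma}{m}.$$
*If $v\equiv1$, then moreover $\|\nu\|\le\Sigma/m$ and $(\mu_{r+m-1}-\nu)A=h\mu_T$, with $\|h\|_{L^2(\mu_T)}\le4\sqrt\Sigma/m$.*

**Proof** **Step 1: an exact representation.** For $j\ge r$, fix a measurable $v_j$ such that $V_j:=v_j(X_j)=\mathbb E[v(X_r)|X_j]$. Then $v_j\mu_j=(v\mu_r)Q^{j-r}$. By the Markov property, $V_j=\mathbb E[v(X_r)|X_j,X_{j+1},\dots]$, so $(V_j)$ is a reverse martingale. Let $V^*:=\max_{r\le j\le T}|V_j|$. Orthogonality and Doob's inequality give
$$\sum_j\mathbb E(V_j-V_{j+1})^2\le\|v\|_2^2,\qquad\|V^*\|_2\le2\|v\|_2.\tag{3}$$

For bounded $f$, let $M_i:=Q^{T-i}f(X_i)$, a martingale with increments $\Delta_i$. Fix $j\in\{r,\dots,r+m-1\}$ and put $g:=Q^{T-j-2}f$. Since $A$ commutes with $Q$,
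$$(v\mu_r)Q^{m-1}Af=(v_j\mu_j)(Ag)=\int v_j(x)\big(Qg(y)-g(x)\big)\,\mathsf B_j(\mathrm dy,\mathrm dx).$$
The densities of $\mathsf B_j$ and $\mathsf F_j$ with respect to their sum are $(1+\tau_j)/2$ and $(1-\tau_j)/2$, which proves (2). We split the integral according to (2), using two observations:

- At $(y,x)=(X_{j+1},X_{j+2})$, the difference $Qg(y)-g(x)$ equals $-\Delta_{j+2}$.
- At $(y,x)=(X_{j+1},X_j)$, it equals $\Delta_{j+1}+Ag(X_j)$.

Set $\tau_j^+:=\tau_j(X_{j+1},X_{j+2})$, $\tau_j^-:=\tau_j(X_{j+1},X_j)$, and
$$\phi_j^+:=v_j(X_{j+2})(1+\tau_j^+)^2-V_{j+1},\qquad\phi_j^-:=V_j(\tau_j^-)^2.$$
Because $\mathbb E[V_{j+1}\Delta_{j+2}]=0$, the integral equals
$$\mathbb E\big[\phi_j^-\Delta_{j+1}-\phi_j^+\Delta_{j+2}\big]+\mathbb E\big[\phi_j^-\,Q^{T-j-2}Af(X_j)\big].$$
Define $\nu$ by $\nu(f):=\frac1m\sum_j\mathbb E[\phi_j^-\,Q^{T-j-2}f(X_j)]$. Averaging over $j$ gives
$$\big((v\mu_r)Q^{m-1}-\nu\big)Af=\frac1m\sum_j\mathbb E\big[\phi_j^-\Delta_{j+1}-\phi_j^+\Delta_{j+2}\big].\tag{4}$$

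**Step 2: general $v$.** By definition, $\sum_j\mathbb E(\tau_j^\pm)^2\le\Sigma$ and $|\tau_j^\pm|\le1$. Cauchy–Schwarz and (3) yield
$$\|\nu\|\le\frac1m\sum_j\mathbb E|\phi_j^-|\le\|v\|_2\sqrt{\Sigma/m},\qquad\mathbb E\Big(\sum_j(\phi_j^-)^2\Big)^{1/2}\le2\|v\|_2\sqrt\Sigma.$$
Next, write
$$\phi_j^+=V_{j+1}\big(2\tau_j^++(\tau_j^+)^2\big)+\big(v_j(X_{j+2})-V_{j+1}\big)(1+\tau_j^+)^2.$$
The first term is at most $3V^*|\tau_j^+|$ in absolute value. By (2), $(1+\tau_j)^4\mathsf F_j\le4\mathsf B_j$, so the second term has second moment at most $4\,\mathbb E(V_j-V_{j+1})^2$. Hence
$$\mathbb E\Big(\sum_j(\phi_j^+)^2\Big)^{1/2}\le(6\sqrt\Sigma+2)\|v\|_2.$$
The variables $\phi_j^-$ and $\phi_j^+$ are known at times $j+1$ and $j+2$, respectively. For $|f|\le1$, Lemma 10 therefore applies to both sums in (4), which proves the general claim.

**Step 3: $v\equiv1$.** Now $\phi_j^-=(\tau_j^-)^2$ and $|\phi_j^+|\le3|\tau_j^+|$. In particular, $\|\nu\|\le\Sigma/m$. Since $\sum_i\mathbb E\Delta_i^2\le\|f\|^2_{L^2(\mu_T)}$, Cauchy–Schwarz bounds the absolute value of (4) by $4\sqrt\Sigma\,\|f\|_{L^2(\mu_T)}/m$. The Riesz representation theorem provides $h$. ■

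**Proof of Proposition 3** Put $\mathsf e:=(\Sigma+\sqrt\Sigma)/k$. The second marginals of $\mathsf B_0$ and $\mathsf F_0$ are $\mu_0$ and $\mu_2$. Thus, for all $j$,
$$\|\mu_{j+2}-\mu_j\|\le\|\mathsf B_0-\mathsf F_0\|\le\sqrt{2\Sigma}.\tag{5}$$
Write $N_k=\hat k+2Z$, with $Z$ an integer. For $k\in\{2,3\}$, the bound $\|\rho_k-\bar\mu_k\|\le\sqrt{2\Sigma}\,\mathbb E|Z|$ suffices.

Let $k\ge4$ and $m:=\lfloor k/4\rfloor$, so that $m\ge k/8$ and $2m+2\le k$. Apply Lemma 11 with $r=0$ and $v\equiv1$ to obtain $\nu_1$ and $h$. Apply it again with $r=m+1$ and $v=h$ to obtain $\nu_2$. For $l\ge2m-2$, define
$$\alpha_l:=(\mu_{m-1}-\nu_1)Q^{l-m+1},\qquad\beta_l:=\big((h\mu_{m+1})Q^{m-1}-\nu_2\big)Q^{l-2m+2}.$$
Then $\alpha_{l+2}-\alpha_l=(h\mu_{m+1})Q^{l-m+1}=\beta_l+\nu_2Q^{l-2m+2}$, and the lemma gives
$$\|\mu_l-\alpha_l\|+\|\beta_l\|\le C\mathsf e,\qquad\|\alpha_{l+2}-\alpha_l-\beta_l\|\le\frac{C\mathsf e}{\sqrt k},\qquad\|\beta_{l+2}-\beta_l\|\le\frac{C\mathsf e}{k}.$$
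Let $l\in\{k,k+1\}$, and let $i$ be an integer with $l+2i\ge k/2$. Summing these increments gives
$$\|\mu_{l+2i}-\mu_l-i\beta_l\|\le C\mathsf e\Big(1+\frac{|i|}{\sqrt k}+\frac{i^2}{k}\Big).$$
If instead $0\le l+2i<k/2$, the left side is at most $Ck^2\mathsf e$, by (5).

Take $(l,i)=(\hat k,Z)$ and average. Since $\mathbb EZ^2\le Ck$ and $\mathbb P(N_k<k/2)\le e^{-k/8}$, we get
$$\big\|\rho_k-\bar\mu_k-\mathbb E[Z\beta_{\hat k}]\big\|\le C\mathsf e.$$
Finally, $\mathbb E(N_k-k)=0$ and $\mathbb E[(N_k-k)(-1)^{N_k}]=-2ke^{-2k}$. Hence $|\mathbb E[Z\mathbb 1\{\hat k=l\}]|\le1$ for both values of $l$, and $\|\mathbb E[Z\beta_{\hat k}]\|\le C\mathsf e$. ■

### A.2. Proofs of Lemmas 4 and 5 and of Theorem 2

We may assume $\mathcal K_k<\infty$, so that $D_j<\infty$ for $j\le k$.

**Proof of Lemma 4** Let $\mathsf C_j:=\mu_{j+1}\otimes P$, so that $\mathrm{KL}(\mathsf F_j\|\mathsf C_j)=\varepsilon_{j+1}$. The measure $\pi\otimes P$ is symmetric. Applying the chain rule in both orders gives
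$$D_j+\varepsilon_j=\mathrm{KL}(\mathsf B_j\|\pi\otimes P)=D_{j+1}+\mathrm{KL}(\mathsf B_j\|\mathsf C_j).$$
By (1) and the triangle inequality for $\mathrm{Hel}$,
$$\int\tau_j^2\,\mathrm d(\mathsf B_j+\mathsf F_j)\le4(D_j-D_{j+1}+\varepsilon_j+\varepsilon_{j+1}).$$
Summing over $j\le k-2$ proves the lemma. ■

**Proof of Lemma 5** **Step 1: adding a midpoint.** Fix $j<k$, and let
$$\Pi(\mathrm dx,\mathrm dw,\mathrm dy):=\pi(\mathrm dx)H(x,\mathrm dw)H(w,\mathrm dy)=\pi(\mathrm dw)H(w,\mathrm dx)H(w,\mathrm dy).$$
Let $\mathsf J$ have density $\frac{\mathrm d(\mu_j\otimes Q)}{\mathrm d(\pi\otimes P)}(x,y)$ with respect to $\Pi$. Its $(x,y)$-marginal is $\mu_j\otimes Q$, and $\mathrm{KL}(\mathsf J\|\Pi)=D_j+\varepsilon_j$. Let $\omega$ be its $w$-marginal, and set $\mathsf N:=\omega(\mathrm dw)H(w,\mathrm dx)H(w,\mathrm dy)$. The chain rule gives
$$q_j:=\mathrm{KL}(\mathsf J\|\mathsf N)=D_j+\varepsilon_j-\mathrm{KL}(\omega\|\pi).$$
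The chain rule in the order $x,w,y$ shows that $\mathbb E_{\mathsf J}\,\mathrm{KL}(\mathsf J_{y|x,w}\|\delta_wH)\le\varepsilon_j$. By convexity, the same holds for $\mathsf J_{y|w}$. Data processing then yields $D_{j+1}\le\mathrm{KL}(\omega\|\pi)+\varepsilon_j$. Therefore $q_j\le D_j-D_{j+1}+2\varepsilon_j$, and $\sum_{j<k}q_j\le2\mathcal K_k$.

**Step 2: a shift by one step.** Let $|f|\le1$ and $g:=Q^{k-1-j}f$. Put $\chi:=\sqrt{\mathrm d\mathsf J/\mathrm d\mathsf N}-1$, so that $\|\chi\|^2_{L^2(\mathsf N)}\le q_j$. Since $\mathsf N$ is symmetric in $x$ and $y$,
$$(\mu_k-\mu_{k-1})f=\int\big(g(y)-g(x)\big)\,\mathrm d\mathsf J=\int\big(g(y)-g(x)\big)(2\chi+\chi^2)\,\mathrm d\mathsf N.$$
Let $e(x,y):=g(y)-Qg(x)$ and $d_j:=\|e\|^2_{L^2(\mathsf J)}$. Under $\mathsf N$, the variables $x$ and $y$ are i.i.d. given $w$. Hence
$$\|g(y)-g(x)\|^2_{L^2(\mathsf N)}=2\,\mathbb E_{\mathsf N}\mathrm{Var}(g(y)|w)\le2\|e\|^2_{L^2(\mathsf N)}.$$
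Writing $e=e(1+\chi)-e\chi$ and using $|e|\le2$ gives $\|e\|_{L^2(\mathsf N)}\le\sqrt{d_j}+2\sqrt{q_j}$. It follows that
$$|(\mu_k-\mu_{k-1})f|\le3\sqrt{q_jd_j}+8q_j.$$
The $d_j$ are the variances of the increments of the martingale $Q^{k-j}f(X_j)$, so $\sum_{j<k}d_j\le1$. Average over $j<k$ and apply Cauchy–Schwarz. ■

**Proof of Theorem 2** For $k\ge2$, the first claim follows from Proposition 3 and Lemma 4. The second then follows from Lemma 5, because $\|\bar\mu_k-\mu_k\|\le\|\mu_k-\mu_{k-1}\|$. For $k=1$, Pinsker's inequality gives, for all $j$,
$$\|\mu_{j+1}-\mu_j\|\le\|\mu_1-\pi\|+\|\mu_0-\pi\|\le2\sqrt{2\mathcal K_1}.$$
Both claims follow by summing increments and averaging over $N_1$. ■

## Appendix B. Omitted proofs of Section 4

From now on, $a:=1-\gamma$. We rescale space so that $\pi$ is standard Gaussian. Then $\sigma^2=1-a^2\in[\gamma,2\gamma]$.

**Proof of Corollary 6** By convexity and the formula for the KL divergence between Gaussians, $\varepsilon_j\le\varepsilon$. Hence $\mathcal K_k\le k\varepsilon$, and Theorem 2 gives the first claim.

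For the second, we first bound $v_j:=\mathrm d\mu_j/\mathrm d\pi$. All norms are taken under $\pi$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio for each value of $U_j$, gives $|Qf|\le e^\varepsilon(Pf^2)^{1/2}$. The hypercontractivity theorem of Nelson (1973) states that $\|Pg\|_2\le\|g\|_{1+a^2}$. Thus $\|Qf\|_4\le e^\varepsilon\|f\|_q$, with $q:=2+2a^2$.

By duality, $\|v_{j+1}\|_{q/(q-1)}\le e^\varepsilon\|v_j\|_{4/3}$. Interpolating with $\|v_{j+1}\|_1=1$ gives
$$\log\|v_{j+1}\|_{4/3}\le\frac{1+a^2}{2}\big(\varepsilon+\log\|v_j\|_{4/3}\big).$$
Since $v_0=1$, we obtain $\log\|v_j\|_{4/3}\le2\varepsilon/(1-a^2)\le2\kappa$ for all $j$.

Let $\Psi:=nG_S^2/(16s^2)$. For fixed $w$, the variable $G_S(w)$ is centered and $s^2/n$-subgaussian, so $\mathbb E_Se^{4\Psi(w)}\le\sqrt2$. With probability at least $1-\zeta$, we therefore have $\pi(e^{4\Psi})\le2/\zeta$. On this event, Hölder's inequality gives $\mu_j(e^\Psi)\le B:=e^{2\kappa}(2/\zeta)^{1/4}$ for all $j$.

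Put $\nu:=|\mu_k-\rho_k|\le\mu_k+\rho_k$ and $u:=\log(2B/\varepsilon)\ge\log2$. From $\Psi\le u+e^{\Psi-u}$, we get $\nu(\Psi)\le u\|\nu\|+\varepsilon$. Hence
$$\nu(|G_S|)\le\frac{4s}{\sqrt n}\sqrt{\|\nu\|\,\nu(\Psi)}\le Cs\,\psi_k\sqrt{u/n},$$
which is the second claim. ■

## Appendix C. Omitted proofs of Section 5

Throughout, $N:=N_k$.

### C.1. Proof of Theorem 7

Let $\gamma=1/(2k)$ and $\ell(w,z)=-Lw$, with $\eta L=\sigma\sqrt{2\varepsilon}$. Then $\varepsilon_j=\varepsilon$ for every $j$, and
$$\mu_j=\mathcal N\big(M(1-a^j),1\big),\qquad M:=\sigma\sqrt{2\varepsilon}/\gamma,\qquad 6k\varepsilon\le M^2\le8k\varepsilon.$$
Let $Z:=a^k-a^N$. Testing against $x\mapsto e^{\mathrm itx}$, for $t\in(0,1]$, gives
$$\|\mu_k-\rho_k\|\ge e^{-1/2}\,\big|\mathbb Ee^{\mathrm itMZ}-1\big|.$$
We need three moments of $Z$.

- Since $\mathbb Ea^N=e^{-1/2}$ and $a^k\le e^{-1/2-1/(8k)}$, we have $|\mathbb EZ|\ge c/k$.
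- We have $\mathbb EZ^2\ge\mathrm{Var}(a^N)=e^{-1}(e^{1/(4k)}-1)\ge c/k$.
- Since $|Z|\le\gamma|N-k|$, we have $\mathbb E|Z|^3\le k^{-3/2}$.

In the Taylor expansion of $\mathbb Ee^{\mathrm itMZ}-1$, the first-order term is imaginary and the second-order term is real, so they cannot cancel. Using $M/\sqrt k\le\sqrt8$ for the remainder, we obtain an absolute $c_1\in(0,1)$ such that
$$\big|\mathbb Ee^{\mathrm itMZ}-1\big|\ge c_1\Big(\frac{tM}{k}+\frac{t^2M^2}{k}\Big)-\frac{t^3M^2}{k}.$$
The choice $t=c_1/2$ proves the lower bound. For the last statement, take $\varepsilon=\min\{1,\mathcal K/k\}$ and use Theorem 2. ■

### C.2. Proof of Theorem 8

If the range of $k$ is empty, there is nothing to prove. Otherwise $e^{c\kappa}\ge C$, so we may assume that $\kappa$ exceeds any fixed absolute constant.

**Step 1: the algorithm.** Set
$$R:=\sqrt{\lfloor\kappa/6\rfloor},\qquad\omega:=\gamma/8,\qquad J:=\lfloor e^{c_0\kappa}\rfloor,$$
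where $c_0$ is a small constant fixed in Step 2. The data are uniform on $\{\pm1\}^{R^2}$, and $\bar z$ is their empirical mean. The state is
$$(x,y,w)\in\mathbb C\times\mathbb R^{\{-J,\dots,J\}}\times\mathbb R^{R^2},$$
where $\mathbb C$ is identified with $\mathbb R^2$.

*The hand $x$.* Write $u:=x+R$. If $0<|u_j|\le2R$, the update is
$$u_{j+1}=e^{\mathrm i\omega}\big(au_j+\gamma R\,u_j/|u_j|\big)+\sigma\xi_j^x.\tag{6}$$
Otherwise, the drift of $x$ is zero. In the coordinate $x$, the drift in (6) is $(e^{\mathrm i\omega}-1)au+\gamma Re^{\mathrm i\omega}u/|u|-\gamma R$, whose norm is at most $3\gamma R$.

*The register $y$.* Let $\iota(y)$ be the smallest index $i$ with $y(i)\ge R/5$, or $0$ if there is none. Let $\Theta(x,y)$ be the determination of the argument of $x+R$ closest to $\iota(y)$. Ties and the case $x=-R$ are settled by a fixed measurable rule. The drift of $y$ is $\gamma R\,e_{[\Theta(x,y)]}$. Here $[\cdot]$ is the nearest integer and $e_i$ is the $i$-th basis vector, taken to be zero if $|i|>J$.

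*The learner $w$.* Its drift is $\gamma\,\mathrm{sign}(\bar z)$, coordinatewise, with $\mathrm{sign}(0)=0$.

The squared norm of the total drift is at most $11\gamma^2R^2\le2\gamma\varepsilon\le2\varepsilon\sigma^2$. The algorithm therefore belongs to $\mathcal A(\gamma,\varepsilon)$.

**Step 2: a good event.** We run (6) without truncation. This process agrees with the algorithm until $|u_j|$ first exceeds $2R$. Put $r_j:=a|u_j|+\gamma R$ and $\xi_j':=e^{-\mathrm i\omega}\xi_j^x\,\bar u_j/|u_j|$. By rotation invariance, the $\xi_j'$ are i.i.d. standard Gaussian and independent of $x_0$. Moreover,
$$u_{j+1}=e^{\mathrm i\omega}\frac{u_j}{|u_j|}(r_j+\sigma\xi_j').$$
With $\arg$ denoting the principal value, define
$$M_j:=\arg u_0+\sum_{l<j}\arg\big(\max\{r_l,R/2\}+\sigma\xi_l'\big),\qquad\Theta_j:=\omega j+M_j.$$
The increments of $M$ are conditionally symmetric, so $M$ is a martingale. Since $|\arg(r+z)|\le4|z|/r$ for $r>0$,
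$$|M_0|\le4|x_0|/R,\qquad|M_{j+1}-M_j|\le8\sigma|\xi_j'|/R.\tag{7}$$
By symmetry and (7), the increments are conditionally $C\gamma/R^2$-subgaussian.

Let $Z_0:=y_0$ and $Z_{j+1}:=aZ_j+\sigma\xi_j^y$, so that each $Z_j$ is standard Gaussian. Let $\mathcal G$ be the event that, for all $0\le l\le j\le J$:

- (a) $R/2\le|u_j|\le2R$;
- (b) $|M_0|\le1/8$, and $|M_j-M_l|\le1/8$ whenever $j-l\le4/\gamma$;
- (c) $\|Z_j\|_\infty\le R/20$.

To control (a), unroll (6). This writes $u_j$ as a standard Gaussian variable plus a term of modulus at most $R$. Also,
$$|u_{j+1}|-R\ge a(|u_j|-R)+\sigma\,\mathrm{Re}\,\xi_j',\qquad|u_0|-R\ge\mathrm{Re}\,x_0,$$
so $|u_j|-R$ is bounded below by an $\mathcal N(0,1)$ variable. Subgaussian tail bounds and a union bound now give $\mathbb P(\mathcal G^c)\le CJ^2e^{-c_1\kappa}$, for an absolute $c_1>0$.

Take $c_0:=c_1/4$, so that $\mathbb P(\mathcal G^c)\le1/J$ for large $\kappa$. Requiring $c\le c_0/2$ in the theorem ensures that $J\ge2k$.

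**Step 3: the register reads the total angle.** We claim that, on $\mathcal G$,
$$\Theta(x_j,y_j)=\Theta_j\qquad\text{for all }j\le J.\tag{8}$$
By (a), $\Theta_j$ is a determination of the argument of $u_j$. It thus suffices to show that $|\iota(y_j)-\Theta_j|<3$. By (b), $|\Theta_j-\Theta_l|\le5/8$ when $0\le j-l\le4/\gamma$, and $|\Theta_j|\le(j+1)/4$. In particular, all the indices $[\Theta_j]$ lie in the register.

Assume that (8) holds at all times before $j$. Then
$$y_j=Z_j+R\sum_{l<j}\gamma a^{j-1-l}e_{[\Theta_l]}.$$
The terms with $j-l>4/\gamma$ have total weight at most $a^{\lfloor4/\gamma\rfloor}\le e^{-3}<1/20$. The other terms are supported on indices within $9/8$ of $\Theta_j$, and there are at most three such indices. Every remaining coordinate of $y_j$ is therefore at most $R/10$.

If some coordinate reaches $R/5$, it follows that $|\iota(y_j)-\Theta_j|\le9/8$. This is always the case when $j\ge4/\gamma$, because one of the nearby coordinates is then at least $R(19/60-1/20)>R/5$. If no coordinate reaches $R/5$, then $j<4/\gamma$, $\iota(y_j)=0$ and $|\Theta_j|\le3/4$. This proves (8) by induction.

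**Step 4: detecting the Poisson clock.** Let $m_j:=M_j/\omega$. By (7), there is an absolute $C_1\ge8$ such that, with $V:=C_1/\varepsilon$,
$$\mathbb E(m_j-m_l)^2\le V|j-l|,\qquad\mathbb Em_0^2\le V/\gamma.$$
As $k\ge1/\gamma$, we have $\mathbb Em_k^2\le2Vk$. Set $\theta:=(2Vk)^{-1/2}$ and
$$F(x,y):=\cos\big(\theta(\Theta(x,y)/\omega-k)\big).$$
Define also
$$g(j):=\mathbb E\cos\big(\theta(j-k+m_j)\big),\qquad\bar g(j):=\mathbb E\cos\big(\theta(j-k+m_k)\big).$$
By (8), $|\mathbb EF(X_j)-g(j)|\le2/J$ for $j\le J$. By Chebyshev's inequality, $\mathbb P(N>J)\le1/k$.

To compare $g$ and $\bar g$, expand the cosine around $m_{\min\{j,k\}}$. The first-order term has mean zero by the martingale property. Hence
$$|g(j)-\bar g(j)|\le\tfrac12\theta^2V|j-k|=\frac{|j-k|}{4k}.$$
Together, these estimates give
$$\mathbb EF(X_k)-\mathbb EF(Y_k)\ge\bar g(k)-\mathbb E\bar g(N)-C/\sqrt k.$$

Let $\varphi:=\mathbb Ee^{\mathrm i\theta m_k}$ and $t:=\theta\sqrt k=(2V)^{-1/2}\le1/4$. Then $\mathrm{Re}\,\varphi\ge1-\theta^2\mathbb Em_k^2/2\ge1/2$. Taylor's formula gives $|1-\mathbb Ee^{\mathrm i\theta(N-k)}-t^2/2|\le t^3/2$. Therefore
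$$\bar g(k)-\mathbb E\bar g(N)=\mathrm{Re}\Big[\varphi\big(1-\mathbb Ee^{\mathrm i\theta(N-k)}\big)\Big]\ge\frac{t^2}4-\frac{t^3}2\ge\frac{t^2}8=\frac{\varepsilon}{16C_1}.$$
For $k\ge C\varepsilon^{-2}$ with $C$ large enough, we conclude that
$$\mathbb EF(X_k)-\mathbb EF(Y_k)\ge\frac{\varepsilon}{32C_1}.\tag{9}$$
Since $|F|\le1$ and the pair $(x,y)$ does not depend on $S$, this proves the first claim.

**Step 5: the generalization error.** Define
$$\ell\big((x,y,w),z\big):=-F(x,y)\,\langle\mathrm{sign}(w),z\rangle/R.$$
For each fixed parameter, this is a Rademacher sum whose squared coefficients add up to at most one. It is thus centered and $1$-subgaussian.

Given $S$, the vector $w_j$ is independent of $(x_j,y_j)$ and has law $\mathcal N((1-a^j)\,\mathrm{sign}(\bar z),I)$. With $p(j):=\mathbb P(|\mathcal N(0,1)|\le1-a^j)$, we get
$$\mathbb E[G_S(X_j)|S]=\frac{\|\bar z\|_1}{R}\,p(j)\,\mathbb EF(X_j).$$
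Since $k\ge1/\gamma$, we have $p(k)\ge0.4$. For $j\ge k/2$, we have $|p(j+1)-p(j)|\le\gamma e^{-\gamma k/2}\le1/k$. Hence $\mathbb E|p(N)-p(k)|\le C/\sqrt k$. Enlarging the constant in $k\ge C\varepsilon^{-2}$ if needed, (9) yields, for every $S$,
$$\mathbb E[G_S(X_k)-G_S(Y_k)|S]\ge c\,\varepsilon\,\|\bar z\|_1/R.$$
Finally, Khintchine's inequality gives $\mathbb E\|\bar z\|_1\ge R^2/\sqrt{3n}$, and independence of the coordinates gives $\mathrm{Var}\|\bar z\|_1\le R^2/n$. By Chebyshev's inequality, $\|\bar z\|_1\ge R^2/(2\sqrt{3n})$ with probability at least $1-12/R^2\ge1/2$. As $R^2=\lfloor\kappa/6\rfloor$, the second claim follows. ■
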